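\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{asmp}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\Rp}{\mathbb{R}_+^n}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title[A Short Proof of the Viscosity Characterization]{A Short Proof of the Viscosity Characterization of the Arbitrage Function under Model Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of \textsc{Wang} (2015) that the arbitrage function of an equity market with Knightian uncertainty is a viscosity solution of a \textsc{Hamilton-Jacobi-Bellman} equation. As in that work, the Hamiltonian is continuous, and the uncertainty sets are locally bounded, have enough locally \textsc{Lipschitz} selections, and admit a strongly Markovian model. The statement about the arbitrage function itself also assumes that the supremum $\Phi$ of the single-model arbitrage functions is continuous. In place of the dynamic programming principle and the theory of analytic sets, we obtain smooth supersolutions by mollifying the value of a controlled random walk. \textsc{Wang}'s further hypothesis, that $\Phi$ be the upper-semicontinuous envelope of its Markovian counterpart, is not needed.
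\end{abstract}

\maketitle

\section{Introduction}

Let $\X(t)=(X_1(t),\dots,X_n(t))'\in\Rp:=(0,\infty)^n$ be the capitalizations of $n$ stocks. Suppose that all we know about their relative risk $\vartheta$ and covariation rate $\alpha$ is that $(\vartheta,\alpha)$ lies at each time in a prescribed compact, convex set $\mathcal K(\X(t))$. \textsc{Fernholz \& Karatzas} \cite{FK} studied the following question.

\smallskip
{\it Starting from $\X(0)=x$, what fraction of the total capitalization does an investor need in order to be worth at least the whole market at time $T$, almost surely in every model compatible with this information?}
\smallskip

The answer $\mathfrak u(T,x)$ is called the {\it arbitrage function}. \textsc{Wang} \cite{W} characterized it as a viscosity solution of the \textsc{Hamilton-Jacobi-Bellman} (HJB) equation
\begin{equation}\label{eq:PDE}
u_t-\widehat{\mathcal L}u=0\quad\text{on }(0,\infty)\times\Rp,\qquad
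\widehat{\mathcal L}u:=\sup_{a\in\mathcal A(x)}\sum_{i,j}x_ix_ja_{ij}\Big(\frac{D^2_{ij}u}{2}+\frac{D_iu}{\|x\|_1}\Big),
\end{equation}
with $u(0,\cdot)=1$. Here $\|x\|_1=\sum_ix_i$, and $\mathcal A(x)$ is the set of matrices $a$ that occur in a pair $(\theta,a)\in\mathcal K(x)$.

The result has three parts. Let $\Phi$ be the supremum of the single-model arbitrage functions, and $\widehat\Phi$ the supremum over strongly Markovian models, which are assumed to exist. If the Hamiltonian is continuous and $\mathcal K$ is locally bounded, then $\widehat\Phi$ is a subsolution. If $\mathcal K$ also has enough locally \textsc{Lipschitz} selections, then $\Phi$ is a supersolution. If moreover $\Phi$ is continuous and equals the upper-semicontinuous envelope $\widehat\Phi^*$, then $\mathfrak u=\Phi$ is a solution.

We prove all three parts, the last without the hypothesis $\Phi=\widehat\Phi^*$. The main point is that a controlled random walk with finitely many branches satisfies dynamic programming for trivial reasons. If its constraints are slightly relaxed, mollifying its value produces a {\it smooth} supersolution. Tightness then shows that this supersolution is nearly as small as it can be. One use of this construction gives the supersolution property of $\Phi$, and a second gives the investment rule that proves $\mathfrak u=\Phi$.

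\subsection{Preview}
Sections \ref{sec:notation} and \ref{sec:interp} recall the model. Section \ref{sec:main} states the three theorems and discusses related work. They are proved in Sections \ref{sec:sub}, \ref{sec:super} and \ref{sec:u}, with the help of two lemmas established in Section \ref{sec:lemmas}. We use only textbook stochastic calculus and weak convergence, as in \cite{KS,SV}.

\section{Notation and Terminology}\label{sec:notation}

Let $\Omega=C([0,\infty);\Rp)$, with its canonical filtration $\{\mathcal F(t)\}$. Write $\mathbb S(n)$ for the symmetric $n\times n$ matrices, $\mathbb S_+(n)$ for the positive-definite ones, and $I_k:=[1/k,k]^n$. For each $y\in\Rp$ we are given a nonempty, compact, convex set $\mathcal K(y)\subset\mathbb R^n\times\mathbb S_+(n)$. Let $\mathfrak K$ be the set of progressively measurable pairs $(\sigma,\vartheta):[0,\infty)\times\Omega\to\mathrm{GL}(n)\times\mathbb R^n$ such that, with $\alpha=\sigma\sigma'$,
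\[
(\vartheta,\alpha)(t,\omega)\in\mathcal K(\omega(t)),\qquad\int_0^t\big(\|\vartheta\|^2+\Tr\alpha\big)(s,\omega)\,\dd s<\infty\qquad\text{for all }t,\omega .
\]

\begin{definition}{\bf Admissible Systems:}
An {\it admissible system} $\mathcal M\in\mathfrak M(x)$ consists of a pair $(\sigma,\vartheta)\in\mathfrak K$, a probability measure $\mathbb P$ on $\Omega$, a Brownian motion $W$, and a continuous, adapted, $\Rp$-valued process $\X$ with
\begin{equation}\label{eq:SDE}
\dd X_i(t)=X_i(t)\sum_k\sigma_{ik}(t,\X)\big(\vartheta_k(t,\X)\,\dd t+\dd W_k(t)\big),\qquad\X(0)=x .
\end{equation}
\end{definition}

Since $\sigma$ is invertible, $W$ is a functional of $\X$ up to null sets. Hence a solution of \eqref{eq:SDE} on any filtered probability space defines an admissible system through its law, and we may always take $\X$ to be the canonical process.

\begin{definition}{\bf Strongly Markovian Admissible Systems:}
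We write $\mathcal M\in\widehat{\mathfrak M}(x)$ if $(\sigma,\vartheta)(t,\omega)=(\mathbf s,\boldsymbol\theta)(\omega(t))$ for measurable functions $\mathbf s,\boldsymbol\theta$, and $\mathcal M$ belongs to a family $\mathcal M^y\in\mathfrak M(y)$, $y\in\Rp$, with these coefficients, whose laws $\mathbb P^y$ form a strong Markov family. In particular, $y\mapsto\mathbb P^y$ is universally measurable \cite[Definition 2.6.3]{KS}.
\end{definition}

This is \cite[Definition 2.2]{W}, in the sense in which it is used in \cite[Proposition 5.3]{W}. As in that paper, {\it we assume throughout that $\widehat{\mathfrak M}(x)\neq\emptyset$ for all $x\in\Rp$.}

\section{Interpretation: The Arbitrage Function}\label{sec:interp}

The total capitalization is $X:=\sum_iX_i$. An {\it investment rule} is a progressively measurable $\Pi:[0,\infty)\times\Omega\to\mathbb R^n$ for which $|\Pi'\sigma\vartheta|+\Pi'\alpha\Pi$ is locally integrable in time, for all $\omega$ and all $(\sigma,\vartheta)\in\mathfrak K$. This holds whenever $\Pi$ is bounded along each path. The wealth $Z=Z^{v,\Pi}$ solves $\dd Z/Z=\sum_i\Pi_i\,\dd X_i/X_i$ with $Z(0)=v$, and the {\it arbitrage function} is
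\[
\mathfrak u(T,x):=\inf\big\{r>0:\ \exists\,\Pi\text{ such that }Z^{r\|x\|_1,\Pi}(T)\ge X(T)\text{ a.s. under every }\mathcal M\in\mathfrak M(x)\big\}.
\]
Each admissible system has the deflator $L(t):=\exp\big(-\int_0^t\vartheta'\,\dd W-\frac12\int_0^t\|\vartheta\|^2\,\dd s\big)$. We set
\[
\Psi(T,x):=\sup_{\mathcal M\in\mathfrak M(x)}\E[L(T)X(T)],\qquad
\widehat\Psi(T,x):=\sup_{\mathcal M\in\widehat{\mathfrak M}(x)}\E[L(T)X(T)],
\]
and $\Phi:=\Psi/\|x\|_1$, $\widehat\Phi:=\widehat\Psi/\|x\|_1$. The process $LZ$ is a positive local martingale, hence a supermartingale, and $X$ is itself a wealth process. Therefore
\begin{equation}\label{eq:order}
0<\widehat\Phi\le\Phi\le\mathfrak u\le1,\qquad\widehat\Phi(0,\cdot)=1 .
\end{equation}

\section{Viscosity Characterizations}\label{sec:main}

\subsection{Viscosity (Super/sub)solutions}
Let $u^*$ and $u_*$ be the upper- and lower-semicontinuous envelopes of $u$. Following \cite{CIL}, $u$ is a {\it viscosity subsolution} of \eqref{eq:PDE} if $(\varphi_t-\widehat{\mathcal L}\varphi)(z_0)\le0$ whenever $\varphi\in C^{1,2}$ and $u^*-\varphi$ has a strict local maximum, equal to $0$, at $z_0\in(0,\infty)\times\Rp$. For a {\it supersolution}, use minima of $u_*-\varphi$ and reverse the inequality. A {\it solution} is both. As in \cite{W}, the initial condition is understood pointwise; it holds for $\widehat\Phi$, $\Phi$ and $\mathfrak u$ by \eqref{eq:order}.

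\subsection{Main Results}
The Hamiltonian of \eqref{eq:PDE} is
\[
F(x,p,q):=-\sup_{a\in\mathcal A(x)}\sum_{i,j}x_ix_ja_{ij}\Big(\frac{q_{ij}}2+\frac{p_i}{\|x\|_1}\Big),\qquad(x,p,q)\in\Rp\times\mathbb R^n\times\mathbb S(n).
\]

\begin{asmp}\label{as:bdd}{\bf Local Boundedness:}
The set $\bigcup_{y\in I_k}\mathcal K(y)$ is bounded for every $k$.
\end{asmp}

\begin{asmp}\label{as:cont}{\bf Continuity:}
For all $x\in\Rp$, $a\in\mathcal A(x)$ and $\iota>0$, there are locally \textsc{Lipschitz} maps $\mathbf s:\Rp\to\mathrm{GL}(n)$ and $\boldsymbol\theta:\Rp\to\mathbb R^n$ with $(\boldsymbol\theta,\mathbf s\mathbf s')(y)\in\mathcal K(y)$ for all $y$, and $\|\mathbf s\mathbf s'(x)-a\|<\iota$.
\end{asmp}

These are \cite[Assumptions 4.3 and 4.4]{W}, except that we omit a linear growth condition from the second.

\begin{theorem}\label{thm:sub}{\bf Viscosity Subsolution:}
If $F$ is continuous and Assumption \ref{as:bdd} holds, then $\widehat\Phi$ and $\Phi$ are viscosity subsolutions of \eqref{eq:PDE}.
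\end{theorem}

\begin{theorem}\label{thm:super}{\bf Viscosity Supersolution:}
If $F$ is continuous and Assumptions \ref{as:bdd} and \ref{as:cont} hold, then $\Phi$ is a viscosity supersolution of \eqref{eq:PDE}.
\end{theorem}

\begin{theorem}\label{thm:u}{\bf The Arbitrage Function:}
Suppose that the hypotheses of Theorem \ref{thm:super} hold and that $\Phi$ is continuous. Then $\mathfrak u=\Phi$, and this function is a viscosity solution of \eqref{eq:PDE} with $\mathfrak u(0,\cdot)=1$. It lies below every nonnegative classical supersolution $u$ with $u(0,\cdot)\ge1$. If it is of class $C^{1,2}$ on $(0,\infty)\times\Rp$, it is thus the smallest nonnegative classical (super)solution of this C{\scriptsize AUCHY} problem.
\end{theorem}

These statements contain Theorems 4.5, 4.6 and Corollary 7.3 of \cite{W}, respectively. The intermediate Theorem 7.2 of \cite{W} asserts $\mathfrak u=\Phi$ from the continuity of $\Phi$ alone. We prove this identity only under the hypotheses of Theorem \ref{thm:u}, which are in force where \cite{W} applies it to obtain Corollary 7.3.

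\subsection{Discussion of Related Work}
The proof in \cite{W} imports the dynamic programming principle from \textsc{Neufeld \& Nutz} \cite{NN} and \textsc{Nutz \& van Handel} \cite{NV}. That principle rests on analytic sets and measurable selection in spaces of probability measures, as do the general treatments \cite{ET,FZ}. To apply it, one must show that the family of models has an analytic graph and is stable under pasting. The proof in \cite{W} also uses an auxiliary stopping time and moment estimates for $\log L$. Finally, it derives $\mathfrak u=\Phi$ from a mollification of $\Phi$ into a global classical supersolution, which is not constructed there. None of these steps is needed below. The only models we paste are a stopped martingale and one fixed Markov family, and our only measurable selector is a finite-dimensional one given by a formula.

The ingredients have a history. \textsc{Fleming \& Vermes} \cite{FV} represented value functions as envelopes of smooth sub- or supersolutions. Relaxing the coefficients before mollifying is \textsc{Krylov}'s method of shaking \cite{K00}. The closest work in spirit is that of \textsc{Bouchard \& Nutz} \cite{BN}, who use smooth supersolutions obtained by shaking to avoid measurable selection. They assume \textsc{Lipschitz} coefficients and a comparison principle. The stochastic \textsc{Perron} method \cite{BS} also relies on comparison to identify the value function. Comparison fails here when $\mathfrak u$ is a solution different from the constant solution $1$.

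We replace comparison by the weak convergence of controlled random walks, in the manner of \cite{KD,DNS}; see \cite{K02} for compactness of sets of stochastic integrals. The removal of the drift by a change of measure, and the investment rule generated by a supersolution, are in \cite{FK}. The argument by exit from a small ball is standard and is also the basis of \cite{W}. Our contribution is to combine these ideas so that one lemma does the work of both dynamic programming and smoothing.

\section{The Proof of Theorem \ref{thm:sub}: Viscosity Subsolution}\label{sec:sub}

\subsection{Removing the Drift}
Put
\[
\mathcal C(y):=\big\{(y_iy_ja_{ij})_{i,j}:a\in\mathcal A(y)\big\},\quad
H(y,q):=\tfrac12\max_{c\in\mathcal C(y)}\Tr(cq),\quad
\mathcal GU:=U_t-H(\cdot\,,D^2U).
\]
The function $H(y,q)=-F(y,0,q)$ is continuous. Since $\mathcal C(y)$ is compact and convex,
\begin{equation}\label{eq:support}
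c\in\mathcal C(y)\iff\Tr(cq)\le2H(y,q)\ \text{ for all }q\in\mathbb S(n).
\end{equation}
In particular, $\mathcal C$ and $\mathcal A$ have closed graphs. The product rule gives $\mathcal G(\|x\|_1u)=\|x\|_1(u_t-\widehat{\mathcal L}u)$. So it suffices to prove the viscosity properties for $\Psi$, $\widehat\Psi$ and the equation $\mathcal GU=0$.

\begin{definition}{\bf Local Models:}
A {\it local model} from $z=(t,x)\in[0,\infty)\times\Rp$ is a pair $(Y,\tau)$, on some filtered probability space, where $\tau\le t$ is a stopping time and $Y$ is a continuous martingale with values in some box $I_k$, such that
\[
Y(0)=x,\qquad\langle Y\rangle(s)=\int_0^{s\wedge\tau}c(r)\,\dd r,\qquad c(r)\in\mathcal C(Y(r))\ \text{ for a.e. }r<\tau .
\]
Its {\it trajectory} is $\z(s):=(t-s,Y(s))$, $0\le s\le\tau$.
\end{definition}

If $U$ is $C^{1,2}$ near a compact set containing the trajectory, \textsc{It\^o}'s rule gives
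\begin{equation}\label{eq:Ito}
\E\,U(\z(\tau))=U(z)-\E\int_0^\tau\Big(U_t-\tfrac12\Tr\big(c(s)D^2U\big)\Big)(\z(s))\,\dd s .
\end{equation}
In particular, $\E\,U(\z(\tau))\le U(z)$ if $\mathcal GU\ge0$ on that set.

Admissible systems give rise to local models. Let $\tau\le t$ be a stopping time up to which $\X$ stays in a box. Then $\vartheta$ is bounded before $\tau$, so by \textsc{Girsanov}'s theorem
\begin{equation}\label{eq:Gir}
(\X(\cdot\wedge\tau),\tau)\ \text{ is a local model under the probability measure }\ \dd\mathbb Q:=L(\tau)\,\dd\mathbb P .
\end{equation}

\subsection{The Subsolution Property}
\begin{proof}[Proof of Theorem \ref{thm:sub}]
Let $v$ be $\Psi$ or $\widehat\Psi$, and let $\mathfrak N$ be $\mathfrak M$ or $\widehat{\mathfrak M}$ accordingly. Suppose that $v^*-\varphi$ has a strict local maximum $0$ at $z_0$, but $\mathcal G\varphi(z_0)>0$. Choose a closed ball $\mathcal B\subset(0,\infty)\times\Rp$ centered at $z_0$, and $\eta>0$, with $\mathcal G\varphi>0$ on $\mathcal B$ and $v\le\varphi-\eta$ on $\partial\mathcal B$. Take $z=(t,x)\in\mathcal B$ and $\mathcal M\in\mathfrak N(x)$. Let $\tau<t$ be the first time that $\z(s)=(t-s,\X(s))$ hits $\partial\mathcal B$.

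Under almost every regular conditional distribution given $\mathcal F(\tau)$, the process $\X(\tau+\cdot)$ solves \eqref{eq:SDE} with the shifted coefficients, and has deflator $L(\tau+\cdot)/L(\tau)$; this is the usual conditioning of a martingale problem \cite[Theorem 1.2.10]{SV}. The shifted coefficients, extended by $(\sigma,\vartheta)$ to paths that do not start at $\X(\tau)$, belong to $\mathfrak K$. In the strongly Markovian case the conditional law is $\mathbb P^{\X(\tau)}$. In both cases we obtain a system in $\mathfrak N(\X(\tau))$, so
\[
\E[L(t)X(t)\,|\,\mathcal F(\tau)]\le L(\tau)\,v(\z(\tau))\le L(\tau)\big(\varphi(\z(\tau))-\eta\big)\quad\text{a.s.}
\]
By \eqref{eq:Gir} and \eqref{eq:Ito}, the right-hand side has expectation at most $\varphi(z)-\eta$. The supremum over $\mathcal M$ gives $v\le\varphi-\eta$ on all of $\mathcal B$, contradicting $v^*(z_0)=\varphi(z_0)$.
\end{proof}

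\section{The Proof of Theorem \ref{thm:super}: Viscosity Supersolution}\label{sec:super}

From now on the hypotheses of Theorem \ref{thm:super} are in force. To run the preceding argument in the opposite direction, we need an analogue of \eqref{eq:Ito} for $\Psi$. We obtain it by approximating $\Psi$ with smooth supersolutions.

For a Borel function $f\ge0$ on $[0,\infty)\times\Rp$, set
\[
\mathcal Sf(z):=\sup\big\{\E f(\z(\tau)):\ (Y,\tau)\text{ is a local model from }z\big\}.
\]
For a cylinder $K=[0,T]\times I_k$, let $\mathcal U(f,K)$ be the set of $U\in C^\infty(\mathbb R^{1+n})$ with $U\ge f$ and $\mathcal GU\ge0$ on $K$. The next two lemmas are proved in Section \ref{sec:lemmas}.

\begin{lemma}\label{lem:rep}{\bf Representation:}
We have $\Psi=\mathcal Sg$, where $g(t,y):=\|y\|_1\mathbf 1_{\{t=0\}}$.
\end{lemma}

\begin{lemma}\label{lem:maj}{\bf Smooth Majorants:}
If $f:[0,\infty)\times\Rp\to[0,\infty)$ is upper-semicontinuous and $K$ is a cylinder, then $\inf_{U\in\mathcal U(f,K)}U(z)\le\mathcal Sf(z)$ for every $z\in K$.
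\end{lemma}

\begin{proposition}\label{prop:super}{\bf Mean-Value Inequality:}
The function $\Psi$ is Borel, and $\mathcal S\Psi\le\Psi$.
\end{proposition}

\begin{proof}
On $K_m:=[0,m]\times I_m$ put $w_m:=\inf\{U:U\in\mathcal U(g,K_m)\}$. These functions are upper-semicontinuous and increase with $m$. By the two lemmas, $g\le w_m\le\Psi$. The trajectory of a given local model from $z$ lies in $K_m$ for all large $m$. For such $m$, \eqref{eq:Ito} gives $\E\,w_m(\z(\tau))\le\E\,U(\z(\tau))\le U(z)$ for every $U\in\mathcal U(g,K_m)$. Hence
\[
\E\,g(\z(\tau))\le\E\,w_m(\z(\tau))\le w_m(z)\le\Psi(z).
\]
Since $\mathcal Sg=\Psi$, it follows that $w_m\uparrow\Psi$. Thus $\Psi$ is Borel, and monotone convergence in the same display gives $\E\,\Psi(\z(\tau))\le\Psi(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:super}]
Suppose that $\Psi_*-\varphi$ has a strict local minimum $0$ at $z_0$, but $\mathcal G\varphi(z_0)<0$. Assumption \ref{as:cont} provides a locally \textsc{Lipschitz} $\mathbf s$ such that $\mathbf c(y):=(y_iy_j(\mathbf s\mathbf s')_{ij}(y))_{i,j}$ lies in $\mathcal C(y)$ for all $y$, and $\varphi_t-\frac12\Tr(\mathbf cD^2\varphi)<0$ at $z_0$. Choose a closed ball $\mathcal B\subset(0,\infty)\times\Rp$ centered at $z_0$ on which this inequality persists, and $\eta>0$, such that $\Psi\ge\varphi+\eta$ on $\partial\mathcal B$.

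Given $z=(t,x)\in\mathcal B$, solve $\dd Y_i=Y_i\sum_k\mathbf s_{ik}(Y)\,\dd W_k$ from $Y(0)=x$, and stop when $(t-s,Y(s))$ hits $\partial\mathcal B$. This is a local model, so Proposition \ref{prop:super} and \eqref{eq:Ito} give
\[
\Psi(z)\ge\E\,\Psi(\z(\tau))\ge\E\,\varphi(\z(\tau))+\eta\ge\varphi(z)+\eta .
\]
As $z\in\mathcal B$ is arbitrary, this contradicts $\Psi_*(z_0)=\varphi(z_0)$.
\end{proof}

\section{Viscosity Characterization of the Arbitrage Function}\label{sec:u}

We now apply Lemma \ref{lem:maj} to $\Psi$ itself. The investor follows a smooth majorant until the market leaves a box, and then switches to a majorant on the next box.

\begin{proof}[Proof of Theorem \ref{thm:u}]
Fix $(T,x)$ and $\varepsilon>0$. The function $\Psi$ is continuous and positive, and $\mathcal S\Psi\le\Psi$. By Lemma \ref{lem:maj} and compactness, for each $k\ge1$ there is a finite list of functions $U_{k,j}\in\mathcal U(\Psi,[0,T]\times I_{k+1})$ with
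\[
\min_jU_{k,j}\le e^{\varepsilon2^{-k}}\,\Psi\qquad\text{on }[0,T]\times I_{k+1}.
\]
For $\omega\in\Omega$, let $\tau_k$ be the minimum of $T$ and the first time that $\omega$ is outside the interior of $I_k$. Then $\tau_1=0$, and $\tau_k=T$ for large $k$. Write $\z(s)=(T-s,\omega(s))$. On $[\tau_k,\tau_{k+1})$, let $U$ be the first function in the $k$-th list that is minimal at $\z(\tau_k)$, and set
\[
\Pi_i(s,\omega):=\omega_i(s)\,D_i\log U(\z(s)).
\]
Put $\Pi=0$ from time $T$ on. This functional is progressively measurable and bounded along each path, so it is an investment rule.

Under any admissible system, \textsc{It\^o}'s rule gives, on $[\tau_k,\tau_{k+1})$,
\[
\dd\log\frac{Z(s)}{U(\z(s))}=\frac{U_t-\frac12\Tr(c(s)D^2U)}{U}(\z(s))\,\dd s\ \ge\ 0,
\]
where $c=(X_iX_j\alpha_{ij})_{i,j}\in\mathcal C(\X)$. Hence $R(s):=Z(s)/\Psi(\z(s))$ satisfies $R(\tau_{k+1})\ge e^{-\varepsilon2^{-k}}R(\tau_k)$ for all $k$, and so $R(T)\ge e^{-\varepsilon}R(0)$. Starting from $Z(0)=e^\varepsilon\Psi(T,x)$, we get $Z(T)\ge\Psi(0,\X(T))=X(T)$ almost surely. Thus $\mathfrak u\le e^\varepsilon\Phi$, and $\mathfrak u=\Phi$ by \eqref{eq:order}. Theorems \ref{thm:sub} and \ref{thm:super} show that this function is a viscosity solution.

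Finally, let $u\ge0$ be a classical supersolution, continuous up to $t=0$, with $u(0,\cdot)\ge1$. Then $U:=\|x\|_1u$ satisfies $U\ge g$ and $\mathcal GU\ge0$. For a local model from $z=(t,x)$ with $t>0$, apply \eqref{eq:Ito} up to $\tau\wedge(t-\delta)$ and let $\delta\downarrow0$. This gives $\E\,g(\z(\tau))\le U(z)$, so $\Phi\le u$ by Lemma \ref{lem:rep}. The last assertion follows because a $C^{1,2}$ viscosity solution is classical.
\end{proof}

\section{The Proofs of Lemmas \ref{lem:maj} and \ref{lem:rep}}\label{sec:lemmas}

\subsection{Smooth Majorants}
\begin{proof}[Proof of Lemma \ref{lem:maj}]
Let $K=[0,T]\times I_k$, fix $z_0=(t_0,x_0)\in K$, and write $w:=\inf_{U\in\mathcal U(f,K)}U(z_0)$.

\smallskip\noindent
{\it Step 1: A random walk.} For $\delta\in(0,1)$ and $z\in\mathbb R^{1+n}$, let $N(z):=\{z'\in K:\|z'-z\|<\delta\}$ and
\[
f_\delta(z):=\sup_{N(z)}f\quad(\sup\emptyset:=0),\qquad\mathcal C_\delta(z):=\bigcup_{(t',y')\in N(z)}\mathcal C(y').
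\]
Then $f_\delta$ is bounded and lower-semicontinuous, and $\{z:c\in\mathcal C_\delta(z)\}$ is open for each $c$.

Fix $h\in(0,\delta^2]$. A {\it walk} at position $z$ either stops, or chooses $c\in\mathcal C_\delta(z)$ and moves by
\[
\Delta_c:=\big(-h,\ \sqrt h\,c^{1/2}\xi\big),
\]
where $\xi$ is uniform on $\{-1,1\}^n$ and independent of the past. Its decisions may depend on the past. It can move only when its time coordinate is in $(-\delta,T+\delta)$, so a walk is a finite tree. Let $V(z)$ be the supremum of $\E f_\delta(\text{final position})$ over all walks from $z$.

Clearly $0\le V\le\max_Kf$. Every sufficiently small translate of a walk is again a walk, so $V$ is lower-semicontinuous. Stopping at once, or attaching $2^n$ nearly optimal walks to a first step, shows that
\begin{equation}\label{eq:V}
V(z)\ge f_\delta(z),\qquad V(z)\ge\E\,V(z+\Delta_c)\quad\text{for }c\in\mathcal C_\delta(z).
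\end{equation}

\smallskip\noindent
{\it Step 2: Mollification.} Let $\overline V(z):=\int V(z+e)\rho(e)\,\dd e$, where $\rho$ is a smooth probability density supported in $\{\|e\|<\delta\}$. If $z=(t,y)\in K$, $c\in\mathcal C(y)$ and $\|e\|<\delta$, then $f_\delta(z+e)\ge f(z)$ and $c\in\mathcal C_\delta(z+e)$. Averaging \eqref{eq:V} therefore gives $\overline V(z)\ge f(z)$ and, by \textsc{Taylor}'s formula,
\[
0\le\overline V(z)-\E\,\overline V(z+\Delta_c)=h\Big(\overline V_t-\tfrac12\Tr(cD^2\overline V)\Big)(z)+O(h^{3/2}).
\]
The derivatives of $\overline V$ have bounds that do not depend on $h$, so the error is uniform in $z$ and $c$, with a constant independent of $h$. Choose $h=h(\delta)$ so small that $\mathcal G\overline V\ge-\delta$ on $K$. Then $\overline V+\delta t\in\mathcal U(f,K)$, whence $w\le\overline V(z_0)+\delta T$. Since $\overline V(z_0)$ is an average of values of $V$, there is a walk, starting within distance $\delta$ of $z_0$, such that
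\begin{equation}\label{eq:walk}
w\le\E f_\delta(\text{final position})+\delta(T+1).
\end{equation}

\smallskip\noindent
{\it Step 3: The limit.} Give each step of this walk the duration $h$, and let $\tau^\delta$ be the total duration. Let $Y^\delta$ be its space coordinate and $A^\delta$ the running sum of the matrices $hc$, both interpolated linearly and frozen after $\tau^\delta$. At the grid times, $Y^\delta$ and $Y^\delta(Y^\delta)'-A^\delta$ are martingales. They are bounded uniformly in $\delta$, because the steps have size $O(\delta)$ and the walk stays within $O(\delta)$ of $K$.

The matrices $c$ are uniformly bounded. Thus the $A^\delta$ are uniformly \textsc{Lipschitz}, and $\E\|Y^\delta(s)-Y^\delta(r)\|^4\le\mathrm{const}\cdot|s-r|^2$. By tightness and \textsc{Skorokhod}'s representation, we may assume that $(Y^\delta,A^\delta,\tau^\delta)\to(Y,A,\tau)$ almost surely along a sequence $\delta\downarrow0$, the paths converging uniformly. Then $Y(0)=x_0$, the processes $Y$ and $A$ are constant after $\tau$, and $(t_0-s,Y(s))\in K$ for $s\le\tau$.

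Testing against bounded continuous functions of the past shows that $Y$ and $YY'-A$ are martingales in the right-continuous filtration generated by $(Y,A,\cdot\wedge\tau)$. So $\langle Y\rangle=A$. Each matrix used by the walk belongs to $\mathcal C(y')$ for some $y'\in I_k$ within $\delta$ of its current position. By the continuity of $H$,
\[
\Tr\big(q\,(A(s)-A(r))\big)\le2\int_r^sH(Y(u),q)\,\dd u\qquad\text{for }r<s<\tau,\ q\in\mathbb S(n).
\]
Differentiating and using \eqref{eq:support}, we get $\dot A(s)\in\mathcal C(Y(s))$ for a.e. $s<\tau$. Hence $(Y,\tau)$ is a local model from $z_0$. Since $f$ is upper-semicontinuous and bounded on $K$, \eqref{eq:walk} and \textsc{Fatou}'s lemma give $w\le\E f(t_0-\tau,Y(\tau))\le\mathcal Sf(z_0)$.
\end{proof}

\subsection{Representation}
\begin{proof}[Proof of Lemma \ref{lem:rep}]
Let $\mathcal M\in\mathfrak M(x)$, and let $\tau_k$ be the minimum of $T$ and the exit time of $\X$ from the interior of $I_k$. By \eqref{eq:Gir}, $\E[L(T)X(T)\mathbf 1_{\{\tau_k=T\}}]\le\mathcal Sg(T,x)$ for large $k$. Letting $k\to\infty$ gives $\Psi\le\mathcal Sg$. For the converse, we turn a local model into an admissible system.

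\smallskip\noindent
{\it Step 1: A relative risk for each covariance.} We construct a Borel function $\Theta$ on the graph of $\mathcal A$ with $(\Theta(y,a),a)\in\mathcal K(y)$. The continuous selections of $\mathcal K$ form a separable metric space under locally uniform convergence. Let $(\theta^j,a^j)_{j\ge1}$ be dense in it. By Assumption \ref{as:cont}, $\{a^j(y)\}_j$ is dense in $\mathcal A(y)$ for every $y$.

Given $a\in\mathcal A(y)$, let $p^m:=\theta^j(y)$ for the first $j$ with $\|a^j(y)-a\|<1/m$. As $\mathcal K(y)$ is compact, the sequence $(p^m)$ is bounded, and each of its cluster points $p$ satisfies $(p,a)\in\mathcal K(y)$. Let $\Theta(y,a)$ be the lexicographically largest one (a standard device, cf.\ \cite{KSt}). It is Borel, because its coordinates are given recursively by
\[
\Theta_i=\inf_{N\ge1}\,\limsup_{m\to\infty}\Big(p^m_i-N\sum_{l<i}|p^m_l-\Theta_l|\Big).
\]

\smallskip\noindent
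{\it Step 2: Continuation.} Let $(Y,\tau)$ be a local model from $(T,x)$, with values in the interior of $I_k$. Fix one strongly Markovian family $(\mathbb P^y)$, with coefficients $\mathbf s,\boldsymbol\theta$. On a product space, with probability $\mathbb Q$, let $\X$ follow $Y$ up to $\tau$ and then continue with law $\mathbb P^{Y(\tau)}$. By the usual concatenation of martingale problems \cite[Section 6.1]{SV}, the returns $\dd X_i/X_i$ have drift $\mathbf 1_{\{t>\tau\}}(\mathbf s\boldsymbol\theta)(\X(t))$. Their covariation rate lies in $\mathcal A(\X(t))$ for a.e. $t$, and equals $\mathbf s\mathbf s'(\X(t))$ after $\tau$.

Covariation is determined by the path, so this rate is a.e. equal to $\gamma(t,\X)$ for some progressively measurable functional $\gamma$. Replace $\gamma(t,\omega)$ by $\mathbf s\mathbf s'(\omega(t))$ wherever it is not in $\mathcal A(\omega(t))$. Let $\zeta(\omega)$ be the minimum of $T$ and the exit time of $\omega$ from the interior of $I_k$, so that $\tau\le\zeta(\X)$. Define
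\[
(\sigma,\vartheta)(t,\omega):=
\begin{cases}
\big(\gamma(t,\omega)^{1/2},\ \Theta(\omega(t),\gamma(t,\omega))\big),&t<\zeta(\omega),\\
(\mathbf s,\boldsymbol\theta)(\omega(t)),&t\ge\zeta(\omega).
\end{cases}
\]
This pair belongs to $\mathfrak K$, by Assumption \ref{as:bdd}, and $\sigma\sigma'(t,\X)$ is the covariation rate of the returns. By \textsc{L\'evy}'s theorem there is a $\mathbb Q$-Brownian motion $B$ with
\[
\dd X_i=X_i\sum_l\sigma_{il}\,(\lambda_l\,\dd t+\dd B_l),\qquad\lambda(t):=\mathbf 1_{\{t>\tau\}}\,\sigma^{-1}(t,\X)\,(\mathbf s\boldsymbol\theta)(\X(t)).
\]

\smallskip\noindent
{\it Step 3: Restoring the drift.} The matrix $\sigma^{-1}\mathbf s$ is orthogonal for a.e. $t>\tau$, and is the identity after $\zeta$. Hence $\vartheta-\lambda$ is essentially bounded, and vanishes after $\zeta\le T$. Define $\mathbb P$ by
\[
\frac{\dd\mathbb P}{\dd\mathbb Q}:=\exp\Big(\int_0^T(\vartheta-\lambda)'\,\dd B-\frac12\int_0^T\|\vartheta-\lambda\|^2\,\dd t\Big).
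\]
By \textsc{Girsanov}'s theorem, $W:=B-\int_0^\cdot(\vartheta-\lambda)\,\dd t$ is a $\mathbb P$-Brownian motion, and $\X$ solves \eqref{eq:SDE}. We have thus constructed an admissible system. On $\{\tau=T\}$ the process $\lambda$ vanishes on $[0,T]$, so $L(T)\,\dd\mathbb P/\dd\mathbb Q=1$ there. Consequently
\[
\Psi(T,x)\ge\E^{\mathbb P}\big[L(T)X(T)\mathbf 1_{\{\tau=T\}}\big]=\E^{\mathbb Q}\big[\|Y(T)\|_1\mathbf 1_{\{\tau=T\}}\big]=\E^{\mathbb Q}g(\z(\tau)).
\]
The supremum over local models gives $\Psi\ge\mathcal Sg$.
\end{proof}

\end{document}
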